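# LOCALLY PRIVATE ONLINE QUANTILE INFERENCE FROM ONE REGRET INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A limit theorem for an averaged projected recursion need not determine when the projection acts. We use this to give a short proof of the selected online limit and coverage theorem for locally private quantile inference (Anonymous, 2027, Theorem 3.2), under its original assumptions. The one-step regret inequality of online gradient descent is applied twice. At the true quantiles it bounds the mean squared error. At a nearby point chosen in hindsight it shows that the observed scores nearly sum to zero, which yields the linear representation. A coupling with independent scores then gives normality and coverage from the classical central limit theorem. Higher moments, localization events, burn-in, the martingale central limit theorem, and Berry–Esseen bounds are all avoided. The remainder also receives an explicit rate in mean.

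## 1 INTRODUCTION

A survey that publishes a median together with tail percentiles needs a confidence set for all of them at once. Under local differential privacy (LDP), that set must be built from randomized reports. Anonymous (2027), called the *source paper* below, estimates

$$\boldsymbol Q=(Q_1,\dots,Q_k)^\top,\qquad Q_j=F^{-1}(\tau_j),\qquad 0<\tau_1<\dots<\tau_k<1,$$

by selecting a reporting channel after a pilot study and then averaging a projected recursion. Its main result, Theorem 3.2, says that this average is asymptotically linear and Gaussian given the pilot, and that the resulting confidence sets are asymptotically valid. We give a simpler proof of the whole theorem.

The theory of iterate averaging is the natural starting point (Ruppert, 1988; Polyak & Juditsky, 1992; see Chewi, 2026, for an exposition). Without projection, Bach & Moulines (2011) combine moment bounds with summation by parts. With projection and an interior target, Godichon-Baggioni & Portier (2016) show that the projection acts finitely often and bound its probability through moments of the iterates. Chen et al. (2026) and the source paper also establish eventual inactivity of the projection. Davis et al. (2023) cover boundary solutions through active manifolds. For fixed privacy channels, limit theorems appear in Liu et al. (2023) and Liu & Hu (2026).

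Online learning offers another tool. The regret inequality of Zinkevich (2003) holds on every trajectory, whether or not the projection acts. Bounding the norm of a sum by regret against a ball of comparators is a known device (Abernethy et al., 2011; Rakhlin & Sridharan, 2017), and Tanaka (1979) uses an interior ball similarly for reflected diffusions. Angelopoulos et al. (2025) call a vanishing average gradient *gradient equilibrium*, and Lee et al. (2026) relate it to approachability. Our contribution is to use this device in place of projection inactivity in the averaging theorem. We know of no earlier proof that does so.

Two obstacles account for most of the original argument. First, the projection prevents one from solving the update for the score and summing. The source paper handles this with higher moments, an event that confines all late iterates, and a separate initial segment. Second, the scores are dependent and their law varies with the pilot. It therefore uses a martingale limit theorem for the online statistic and a Berry–Esseen theorem for the reference statistic.

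For the first obstacle, it suffices to show that the sum of the $N$ scores is $o_{\mathbb P}(\sqrt N)$. With steps of order $s^{-a}$ and $1/2<a<1$, worst-case bounds for this sum have order $N^a$ (compare Angelopoulos et al., 2024), which is too large. We subtract from the regret potential its value at $\boldsymbol Q$. The potential then shrinks with the estimation error, and the bound becomes $N^{a/2}+N^{1-a}$.

For the second obstacle, we couple each score with one generated at $\boldsymbol Q$. The source paper uses this coupling for its auxiliary finite-sample results (its Lemma I.3). Here it lets one central limit theorem for independent vectors serve both statistics. Our drift and density-probe calculations follow its Lemma H.1 and Theorem C.8. All three are proved below, and no result of the source paper is assumed.

Section 2 recalls the procedure. Section 3 states the theorem and compares the proofs, and Section 4 concludes. Appendix A contains the complete proof, and Appendix B derives the supplementary conclusions.

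## 2 JOINT INFERENCE WITH A SELECTED MECHANISM

### 2.1 Decoded scores and the frozen experiment

Users hold i.i.d. values with distribution function $F$. Thresholds belong to $\mathcal C=\{\boldsymbol q\in[L,U]^k:q_1\le\dots\le q_k\}$. A user with value $X$ computes the category $C(\boldsymbol q;X)=\sum_j\mathbf 1\{X>q_j\}$.

A *candidate* $r$ passes this category through a finite $\varepsilon$-LDP channel and decodes the output $Y$ as $a_Y\in\mathbb R^k$, where $\mathbb E(a_{Y,j}\mid C=c)=\mathbf 1\{c<j\}$. The score $\xi=\boldsymbol\tau-a_Y$ therefore has mean

$$h(\boldsymbol q)=\{\tau_j-F(q_j)\}_{j=1}^k.\tag{1}$$

*Frozen* scores $\xi_1^\circ,\xi_2^\circ,\dots$ are i.i.d. scores generated at $\boldsymbol q=\boldsymbol Q$. They are centered and have a public law, with covariance $\Sigma_r$. Put $S_N^\circ=N^{-1/2}\sum_{s=1}^N\xi_s^\circ$.

### 2.2 Three-stage estimation

For a positive definite matrix $B$, let $\|x\|_*^2=x^\top B^{-1}x$, and let $\Pi$ project onto $\mathcal C$ in this norm. With $\xi_s$ the score of a fresh user queried at $\boldsymbol q_{s-1}$, define

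$$\boldsymbol q_s=\Pi(\boldsymbol q_{s-1}+\gamma_sB\xi_s),\qquad \overline{\boldsymbol q}_N=\frac1N\sum_{s=1}^N\boldsymbol q_{s-1},\qquad M_s=\xi_s-h(\boldsymbol q_{s-1}).\tag{2}$$

The $n$ users form three disjoint groups, of sizes $n_1,n_2,n_3$.

1. **Pilot.** Recursion (2), with a baseline candidate and $B=I_k$, gives the average $\widetilde{\boldsymbol Q}$.
2. **Probe.** The two halves of the second group use the baseline at thresholds $\widetilde{\boldsymbol Q}\pm\widetilde w_n\mathbf 1_k$, where
$$\widetilde w_n=\max[\ell_n,\min\{w_n,(\widetilde Q_1-L)/2,(U-\widetilde Q_k)/2\}].$$
Their decoded means $\overline a_\pm$ give $\widehat f_j^{\rm raw}=(\overline a_{+,j}-\overline a_{-,j})/(2\widetilde w_n)$. Clipping to $[\underline f_n,\overline f_n]$ gives $\widehat D=\operatorname{diag}(\widehat f_j)$.
3. **Main stream.** Let $\mathcal G_n$ contain the first two stages and all public simulation. A $\mathcal G_n$-measurable candidate $\widehat r$ is selected from a $\mathcal G_n$-measurable library $\mathfrak M_n$. Recursion (2) is restarted with this candidate, $\boldsymbol q_0=\widetilde{\boldsymbol Q}$, $B=\widehat D^{-1}$, and $N=n_3$.

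### 2.3 Joint confidence sets

The Wald and max statistics are

$$T^W(x,\Sigma)=x^\top\Sigma^{-1}x,\qquad T^{\max}(x,\Sigma)=\max_j|x_j|/\sqrt{\Sigma_{jj}}.\tag{3}$$

A *critical rule* $(t,\eta)$ accepts values below $t$, and accepts the value $t$ with probability $\eta$ using an independent coin. For either statistic $T$, the confidence set consists of those $\theta\in\mathcal C$ for which $T(\sqrt N\widehat D(\overline{\boldsymbol q}_N-\theta),\Sigma_r)$ is accepted. The rule's *frozen level* is its probability of accepting $T(S_N^\circ,\Sigma_r)$. The rule is *exact* if this level equals $1-\alpha$, where $0<\alpha<1$.

## 3 THEORETICAL RESULTS

Fix $k$ and $\varepsilon$. Unmarked norms are Euclidean or operator norms, and $D=\operatorname{diag}\{f(Q_j)\}$. The following conditions are Assumptions C.2–C.4 of the source paper, without its uniform bound on the library size.

**Assumption 3.1 (Distribution).** *$F$ is continuous and strictly increasing on $[L,U]$, and $L<Q_1<\dots<Q_k<U$. Near each $Q_j$ it has a density $f$ with $f(Q_j)>0$ and $|f(x)-f(Q_j)|\le L_j|x-Q_j|^\beta$, where $0<\beta\le1$.*

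**Assumption 3.2 (Stages and library).** *All stage sizes diverge, and Stage-3 users are independent of $\mathcal G_n$. The library is finite and contains the baseline. For all large $n$, each candidate satisfies $\|\xi\|\le G$ and $\underline\sigma^2I_k\preceq\Sigma_r\preceq\overline\sigma^2I_k$, with fixed positive constants.*

**Assumption 3.3 (Tuning).** *We have $w_n\to0$, $n_2w_n^2\to\infty$, $0<\ell_n=o(w_n)$, $\underline f_n\downarrow0$, and $\overline f_n\uparrow\infty$. The steps are $\gamma_s=c(s+s_0)^{-a}$ with $1/(1+\beta)<a<1$. The constants $c$ and $s_0$ are chosen before their stage, within fixed compact subsets of $(0,\infty)$ and $[0,\infty)$, respectively.*

In particular $a>1/2$, and $\kappa=\frac12\min\{1-a,\ a(1+\beta)-1\}$ is positive.

### 3.1 Post-selection limit and coverage

Write $\mathbb P_r$ and $\mathbb E_r$ for probability and expectation given $\mathcal G_n$ when Stage 3 uses candidate $r$.

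**Theorem 3.4 (Selected online limit and confidence sets).** *Under Assumptions 3.1–3.3, there are events $\mathcal E_n\in\mathcal G_n$ with $\mathbb P(\mathcal E_n)\to1$, a constant $K$, and deterministic $\rho_n\to0$ such that the following hold on $\mathcal E_n$, for every $r\in\mathfrak M_n$ and $N=n_3$.*

*(i) The complete average satisfies*

$$\mathbb E_r\Big\|D\sqrt N(\overline{\boldsymbol q}_N-\boldsymbol Q)-\frac1{\sqrt N}\sum_{s=1}^NM_s\Big\|\le KN^{-\kappa}.\tag{4}$$

*(ii) Under $\mathbb P_r$, the law of $\sqrt N(\overline{\boldsymbol q}_N-\boldsymbol Q)$ is within bounded-Lipschitz distance $\rho_n$ of $N_k(0,D^{-1}\Sigma_rD^{-1})$.*

*(iii) For both statistics and every critical rule, coverage of $\boldsymbol Q$ under $\mathbb P_r$ differs from the frozen level by at most $\rho_n$.*

*Consequently, with exact rules, the selected Wald and max sets have conditional coverage tending to $1-\alpha$ in probability, and unconditional coverage tending to $1-\alpha$.*

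By Markov's inequality, (4) gives an $o_{\mathbb P}(1)$ remainder uniformly over the library. Theorem 3.4 thus contains Theorem 3.2 of the source paper. Part (iii) also covers Monte Carlo critical rules, whose calibration error simply adds to $\rho_n$.

### 3.2 Score balance and comparison of proofs

Put $e_s=\boldsymbol q_s-\boldsymbol Q$. The definition of $M_s$ alone gives

$$D\sum_{s=1}^Ne_{s-1}-\sum_{s=1}^NM_s=\sum_{s=1}^N\{h(\boldsymbol q_{s-1})+De_{s-1}\}-\sum_{s=1}^N\xi_s.\tag{5}$$

This identity is standard; see, for example, An & Huo (2026, Proposition 1). The first sum on the right is a Taylor remainder, controlled by the mean squared error. The second contains the whole effect of projection and preconditioning. Lemma A.2 bounds it directly from the inequality that already gave the mean squared error.

| Task | Source paper | Present proof |
|---|---|---|
| Size of the iterates | Moments of order $p>2/a$ (Lemma H.2) | Second moment |
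| Projection | Localization event and eventual inactivity (Lemma H.3) | No separate step |
| Representation | Initial segment, then summation by parts on that event (Lemma H.4) | One summed inequality from $s=1$ |
| Normality | Conditional covariance convergence and martingale limit theorem (Theorem C.10) | Coupling and the limit theorem for independent vectors |
| Coverage | Convex-set Berry–Esseen bound and anti-concentration (Theorems H.6 and C.11) | The same weak limit, with Pólya's theorem |

## 4 CONCLUDING REMARKS

The proof uses only that $\mathcal C$ is compact and convex with $\boldsymbol Q$ in its interior. The preconditioner enters the recursion's analysis only through the norm of the regret potential, which explains its absence from the limiting covariance.

For $\beta=1$ and $a=2/3$, the bound (4) is $KN^{-1/6}$. The source paper reaches this power with high probability in its Theorem D.3, using global smoothness and a burn-in. Here it holds in mean for the complete preconditioned average under local smoothness. We give no rate for $\rho_n$, and we do not treat the source paper's separate functional, fixed-threshold, or self-normalized results.

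## AI USE STATEMENT

An AI system produced this manuscript, including its proofs. They have not been formally verified.

## A PROOF OF THE SELECTED ONLINE LIMIT

Besides Slutsky's lemma and the continuous mapping theorem, we use three textbook facts.

- **Lindeberg–Feller.** Suppose each row of an array consists of $N\to\infty$ i.i.d. centered vectors, bounded by a common constant, with covariance tending to $\Sigma_\infty$. Then the row sums divided by $\sqrt N$ converge in law to $N_k(0,\Sigma_\infty)$ (van der Vaart, 1998, Proposition 2.27).
- **Pólya.** Distribution functions that converge weakly to a continuous distribution function converge uniformly, and hence so do their left limits (van der Vaart, 1998, Lemma 2.11).
- **Metrization.** The bounded-Lipschitz distance metrizes weak convergence on $\mathbb R^k$ (Dudley, 2002, Theorem 11.3.3).

Put $b=2\max\{1,\|D\|,\|D^{-1}\|\}$. A *run* is recursion (2) with nonrandom inputs: a candidate and steps obeying the bounds in Assumptions 3.2 and 3.3, any $\boldsymbol q_0\in\mathcal C$, and any $B$ with $b^{-1}I_k\preceq B\preceq bI_k$. The constants $K$ may change between lines but are common to all runs and horizons.

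### A.1 Two uses of the regret inequality

Let $g_j(x)=\{F(x)-\tau_j\}/(x-Q_j)$, with $g_j(Q_j)=f(Q_j)$. Near $Q_j$ this is an average of $f$, so $|g_j(x)-f(Q_j)|\le K|x-Q_j|^\beta$ there. By Assumption 3.1, $g_j$ is then continuous and positive on $[L,U]$. It is therefore bounded away from zero and infinity, and the Hölder bound extends to all of $[L,U]$.

Since $h_j(\boldsymbol q)=-g_j(q_j)(q_j-Q_j)$, there is $\lambda>0$ such that, for $\boldsymbol q=\boldsymbol Q+e\in\mathcal C$,

$$e^\top h(\boldsymbol q)\le-\lambda\|e\|^2,\qquad\|h(\boldsymbol q)\|\le K\|e\|,\qquad\|h(\boldsymbol q)+De\|\le K\|e\|^{1+\beta}.\tag{6}$$

Projection does not increase the $\|\cdot\|_*$-distance to any point of $\mathcal C$. Expanding the square in (2) gives the regret inequality

$$\|\boldsymbol q_s-z\|_*^2\le\|\boldsymbol q_{s-1}-z\|_*^2+2\gamma_s\xi_s^\top(\boldsymbol q_{s-1}-z)+bG^2\gamma_s^2.\tag{7}$$

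It holds on every trajectory, simultaneously for all $z\in\mathcal C$. Its first use is the classical mean-square argument (Chung, 1954).

**Lemma A.1 (Mean squared error).** *Every run satisfies $\mathbb E\|e_s\|^p\le K(s+1)^{-ap/2}$ for $s\ge0$ and $1\le p\le2$.*

*Proof.* Let $v_s=\mathbb E\|e_s\|_*^2$ and $\mu=\lambda/b$. Taking $z=\boldsymbol Q$ in (7) and using (1) and (6),

$$v_s\le(1-2\mu\gamma_s)v_{s-1}+bG^2\gamma_s^2.$$

Because $a<1$, we have $\gamma_{s-1}-\gamma_s=O(s^{-a-1})=o(\gamma_s^2)$. So beyond some $s_1\ge1$, common to all runs, $2\mu\gamma_s\le1$ and $\gamma_{s-1}\le\gamma_s(1+\mu\gamma_s)$. As $\mathcal C$ is bounded, a common constant $A\ge bG^2/\mu$ gives $v_s\le A\gamma_s$ for $1\le s\le s_1$. For $s>s_1$, induction gives

$$v_s\le A\gamma_s(1-2\mu\gamma_s)(1+\mu\gamma_s)+A\mu\gamma_s^2\le A\gamma_s.$$

This proves the case $p=2$, and Jensen's inequality gives the rest. □

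**Lemma A.2 (Score balance).** *Every run satisfies $\mathbb E\|\sum_{s=1}^N\xi_s\|\le K(N^{a/2}+N^{1-a})$.*

*Proof.* Fix $\delta>0$ such that $\mathcal C$ contains the closed ball of radius $\delta$ about $\boldsymbol Q$. Let $S=\sum_{s=1}^N\xi_s$ and $u=\delta S/\|S\|$, with $u=0$ if $S=0$. Define the centered potential

$$\phi_s=\|e_s-u\|_*^2-\|u\|_*^2=e_s^\top B^{-1}(e_s-2u).$$

Since $e_s$ and $u$ are bounded, $|\phi_s|\le K\|e_s\|$. Take $z=\boldsymbol Q+u$ in (7), divide by $\gamma_s$, and sum:

$$2\delta\|S\|=2u^\top S\le\sum_{s=1}^N\frac{\phi_{s-1}-\phi_s}{\gamma_s}+2\sum_{s=1}^N\xi_s^\top e_{s-1}+bG^2\sum_{s=1}^N\gamma_s.\tag{8}$$

The last term is at most $KN^{1-a}$. The middle term does not involve the hindsight choice $u$, and its mean is nonpositive by (1) and (6). The first term equals

$$\frac{\phi_0}{\gamma_1}-\frac{\phi_N}{\gamma_N}+\sum_{s=1}^{N-1}\Big(\frac1{\gamma_{s+1}}-\frac1{\gamma_s}\Big)\phi_s.$$

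By Lemma A.1, its mean is at most $K\big(1+N^{a}N^{-a/2}+\sum_{s<N}s^{a-1}s^{-a/2}\big)\le KN^{a/2}$. □

### A.2 Representation, coupling, and coverage

*Proof of Theorem 3.4.*

*Step 1: representation.* Divide (5) by $\sqrt N$ and apply (6) and the two lemmas. For every run, the expected norm in (4) is at most

$$\frac K{\sqrt N}\Big(\sum_{s=1}^Ns^{-a(1+\beta)/2}+N^{a/2}+N^{1-a}\Big)\le KN^{-\kappa},$$

where we used $a(1+\beta)/2\le a<1$.

*Step 2: coupling.* Realize a run by giving user $s$ one channel output for each possible category, drawn independently of $X_s$ and of the other users. Let $\xi_s$ use the output for $C(\boldsymbol q_{s-1};X_s)$, and let $\xi_s^\circ$ use the output for $C(\boldsymbol Q;X_s)$. The law of the run is unchanged, and the $\xi_s^\circ$ are i.i.d. frozen scores.

The two categories agree unless $X_s$ lies between $q_{s-1,j}$ and $Q_j$ for some $j$. By (6) and Lemma A.1,

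$$\mathbb P(\xi_s\ne\xi_s^\circ)\le\sum_j\mathbb E|h_j(\boldsymbol q_{s-1})|\le Ks^{-a/2}.\tag{9}$$

The vector $M_s-\xi_s^\circ$ is $\xi_s-\xi_s^\circ$ minus its conditional mean given the earlier users. These vectors are therefore orthogonal in $L^2$, and

$$\mathbb E\Big\|\frac1{\sqrt N}\sum_{s=1}^NM_s-S_N^\circ\Big\|^2\le\frac{4G^2}N\sum_{s=1}^N\mathbb P(\xi_s\ne\xi_s^\circ)\le KN^{-a/2}.$$

Together with Step 1, this gives, for every run,

$$\mathbb E\|D\sqrt N(\overline{\boldsymbol q}_N-\boldsymbol Q)-S_N^\circ\|\le K(N^{-\kappa}+N^{-a/4}).\tag{10}$$

*Step 3: conditioning on the pilot and probe.* The pilot is a run, so Lemma A.1 gives $\mathbb E\|\widetilde{\boldsymbol Q}-\boldsymbol Q\|\le Kn_1^{-a/2}$. Hence $\|\widetilde{\boldsymbol Q}-\boldsymbol Q\|\le n_1^{-a/4}$ with probability tending to one.

Condition on such a pilot and take $n$ large. Then $\widetilde w_n=w_n$, and the mean of $\widehat f_j^{\rm raw}$ is the average of $f$ over $[\widetilde Q_j-w_n,\widetilde Q_j+w_n]$. Its bias for $f(Q_j)$ is at most $K(n_1^{-a/4}+w_n)^\beta$, and its variance is at most $K/(n_2w_n^2)$. Both tend to zero. Clipping cannot increase the error once the clipping interval contains $f(Q_j)$. Thus $\widehat D\to D$ in probability.

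Choose deterministic $\zeta_n\to0$ such that $\mathcal E_n=\{\|\widehat D-D\|\le\zeta_n\}$ has probability tending to one. For large $n$, on $\mathcal E_n$ and given $\mathcal G_n$, Stage 3 with any candidate is a run with $B^{-1}=\widehat D$. Take $\mathcal E_n$ empty for the finitely many other $n$. Step 1 now proves (i).

*Step 4: one weak limit.* Let $\rho_n$ be the supremum of the errors in (ii) and (iii) at horizon $N=n_3$, over both statistics, all critical rules, and all runs with $\|B^{-1}-D\|\le\zeta_n$. Here $B^{-1}$ stands in for $\widehat D$. The number $\rho_n$ is deterministic, and by Step 3 it remains to show that $\rho_n\to0$.

Otherwise there is a sequence of such runs, with $N\to\infty$, whose largest error stays bounded away from zero. By Assumption 3.2 we may pass to a subsequence along which the frozen covariances satisfy $\Sigma\to\Sigma_\infty\succ0$. Let $Z\sim N_k(0,\Sigma_\infty)$. Lindeberg–Feller and (10) give

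$$S_N^\circ\Rightarrow Z,\qquad\sqrt N(\overline{\boldsymbol q}_N-\boldsymbol Q)\Rightarrow D^{-1}Z.$$

The laws $N_k(0,D^{-1}\Sigma D^{-1})$ also converge to the law of $D^{-1}Z$, so the error in (ii) tends to zero.

Both statistics in (3) are jointly continuous for $\Sigma\succ0$, and $B^{-1}\to D$. Hence the online statistic at $\theta=\boldsymbol Q$ and the frozen statistic both converge in law to $T(Z,\Sigma_\infty)$. This limit has a continuous distribution function, because the level sets of $T(\cdot,\Sigma_\infty)$ are Lebesgue null.

A rule $(t,\eta)$ accepts a statistic with distribution function $H$ with probability $(1-\eta)H(t-)+\eta H(t)$. By Pólya's theorem, the error in (iii) tends to zero uniformly over rules. This contradiction proves (ii) and (iii).

Finally, $\widehat r$ is $\mathcal G_n$-measurable, so these bounds apply to it. With exact rules, its conditional coverage error is at most $\rho_n$ on $\mathcal E_n$. Its unconditional coverage error is at most $\rho_n+\mathbb P(\mathcal E_n^c)$. □

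## B SUPPLEMENTARY CONCLUSIONS

Theorems C.10 and C.11 of the source paper add three conclusions to its main theorem. None was needed above, and each follows from Appendix A.

Let $\widehat\Sigma$ be the sample covariance of the Stage-3 scores. Given the transcript, the source paper's multiplier statistic has the law of $T^{\max}(\widehat\Sigma^{1/2}Z',\widehat\Sigma)$, where $Z'\sim N_k(0,I_k)$. Its bootstrap rectangle compares the studentized statistic $T^{\max}(\sqrt N\widehat D(\overline{\boldsymbol q}_N-\theta),\widehat\Sigma)$ with the $(1-\alpha)$ quantile of this law.

**Corollary B.1 (Paths, covariances, and bootstrap).** *Under Assumptions 3.1–3.3, the following hold under $\mathbb P_r$ on $\mathcal E_n$. The limits in (b) and (c) are uniform over the library.*

*(a) If the recursion is continued indefinitely, then almost surely $\boldsymbol q_s\to\boldsymbol Q$ and the projection acts finitely often.*

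*(b) Both $\widehat\Sigma$ and $N^{-1}\sum_{s=1}^N\mathbb E_r(M_sM_s^\top\mid\text{past})$ differ from $\Sigma_r$ by $o_{\mathbb P}(1)$.*

*(c) The Kolmogorov distance between the bootstrap law and the law of the studentized statistic at $\boldsymbol Q$ tends to zero in probability. The bootstrap coverage tends to $1-\alpha$.*

*Proof.* (a) By (6) and (7), $\|e_s\|_*^2+bG^2\sum_{t>s}\gamma_t^2$ is a nonnegative supermartingale. Its mean tends to zero by Lemma A.1 and $a>1/2$, so its almost sure limit is zero. Since $\boldsymbol Q$ is interior and $\gamma_sB\xi_s\to0$, the proposed updates eventually lie in $\mathcal C$.

(b) By (9), $\xi_s$ and $M_s$ each differ from $\xi_s^\circ$ by at most $Ks^{-a/2}$ in mean. All these vectors are bounded, so the same holds for their outer products. The conditional mean of $\xi_s^\circ\xi_s^{\circ\top}$ is $\Sigma_r$, and the sample covariance of the frozen scores is within $KN^{-1/2}$ of $\Sigma_r$ in mean. Both matrices in (b) are therefore within $KN^{-a/2}$ of $\Sigma_r$ in mean.

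(c) As in Step 4, it suffices to consider a sequence of runs with $N\to\infty$, $B^{-1}\to D$, and $\Sigma\to\Sigma_\infty\succ0$. The bound just proved gives $\widehat\Sigma\to\Sigma_\infty$ in probability. The studentized statistic thus converges in law to $T^{\max}(Z,\Sigma_\infty)$, whose distribution function $H_\infty$ is continuous everywhere and strictly increasing on $(0,\infty)$.

The law of $T^{\max}(V^{1/2}Z',V)$ is weakly continuous in $V\succ0$. By Pólya's theorem, the studentized distribution function converges uniformly to $H_\infty$, and the bootstrap distribution function does so in probability. The bootstrap quantile therefore converges in probability to $H_\infty^{-1}(1-\alpha)$, and Slutsky's lemma gives the coverage claim. □
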